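\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\irm}{\mathrm{i}}
\newcommand{\iSt}{\mathrm{iSt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\diag}{diag}
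\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\tr}{tr}

\title{Solvability of the quadratic matrix constraint $X^TAX=B$\\ for arbitrary $A$ and nonsingular $B$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the constraint $X^TAX=B$ has a solution, where $A$ is any real or complex square matrix and $B$ is any nonsingular matrix. No symmetry is assumed. More generally, for symmetric, symmetric/skew-symmetric and Hermitian pencils, we determine when a given regular pencil is a compression of a given, possibly singular, pencil. The criterion consists of finitely many inequalities between ranks and signatures of explicit block matrices and the minimal indices of the larger pencil. When both pencils are regular, it is a single family of inequalities that combines the interlacing of eigenvalues with the interlacing of invariant factors, and it is stronger than the two together. As an application, we describe all compressions $X^TMX$ of an arbitrary symmetric matrix $M$ as $X$ ranges over an indefinite Stiefel manifold. The proof solves the equation over formal power series at every point of the Riemann sphere and assembles these solutions into a constant one. Singular target pencils are not treated, apart from those that become regular when a constant kernel is removed.
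\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems of numerical linear algebra are posed as optimization over the matrices $X\in\R^{n\times k}$, $k\le n$, that satisfy
\begin{equation}\label{eq:constraint}
X^TAX=B
\end{equation}
for given square matrices $A$ and $B$. Any method for such a problem presupposes that the constraint can be met. This paper is about when it can.

In the cases treated by Riemannian optimization the answer is short, because $A$ and $B$ have the same symmetry. Identity matrices give the Stiefel manifold \cite{EAS}, and Poisson matrices give the symplectic Stiefel manifold \cite{GSAS}. Tiep and Son \cite{TS} start from \eqref{eq:constraint} and then take $A$ symmetric and nonsingular and $B=J$ a symmetric involution. They show that the resulting \emph{indefinite Stiefel manifold} $\iSt_{A,J}$ is nonempty exactly when
\begin{equation}\label{eq:inertia}
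\irm_+(J)\le \irm_+(A)\quad\text{and}\quad \irm_-(J)\le \irm_-(A),
\end{equation}
where $\irm_\pm$ count positive and negative eigenvalues \cite[Lem.~2.1]{TS}. The geometry of this manifold was developed further in \cite{TAOS,Sato}. The common framework of Peng and Gao \cite{PG} still requires $A$ and $B$ to be both symmetric or both skew-symmetric.

Without symmetry, \eqref{eq:constraint} is a pair of equations, one for the symmetric parts and one for the skew-symmetric parts. A similar pair lies behind the main application in \cite{TS}, the minimization of $\tr(X^TMX)$ on $\iSt_{A,J}$. This cost, like every cost built from Ritz values, depends on $X$ only through $X^TMX$. The underlying question is therefore for which $\widehat M$ the system
\begin{equation}\label{eq:ritz}
X^TAX=J,\qquad X^TMX=\widehat M
\end{equation}
is solvable. For $A=I_n$ and $J=I_k$, the answer is Cauchy's interlacing theorem together with its converse by Fan and Pall \cite{FP}. For definite and semidefinite pencils $M-\lambda A$, interlacing inequalities and trace minimization principles are given in \cite{KV,LLB,LL}. We know of no answer that allows arbitrary nonreal eigenvalues and Jordan blocks.

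The closest work on \eqref{eq:constraint} itself is by Borobia, Canogar and De Ter\'an. They consider a complex matrix $A$ and a right-hand side that is symmetric \cite{BCD1,BCD2} or skew-symmetric \cite{BCD3}. They bound the rank of $B$ and prove that the bounds are sufficient under restrictions on the canonical form of $A$. If the two factors $X^T$ and $X$ are allowed to be unrelated, one obtains the subpencil problem. For regular pencils it is settled by the interlacing inequalities for invariant factors of Marques de S\'a \cite{Sa} and Thompson \cite{Th79}; see \cite{DS} for the difficulties of the singular case. These inequalities do not see the signs attached to a structured pencil. Adding inertia inequalities to them is not enough either (Example~\ref{ex:mixed}).

\paragraph{Contribution and outline}
Theorem~\ref{thm:main} gives a necessary and sufficient condition for a regular structured pencil to be a compression of an arbitrary one. It decides \eqref{eq:constraint} over $\R$ and $\C$ for every $A$ and every $B$ that is nonsingular, symmetric or skew-symmetric. It also decides the version of \eqref{eq:constraint} with the conjugate transpose for nonsingular $B$, and it decides \eqref{eq:ritz} for all symmetric $M$ and $\widehat M$. To the best of our knowledge, no criterion of this generality was available, even for two nonsingular matrices. The criterion is stated in section~\ref{sec:criterion}. In section~\ref{sec:local} we solve the equation over formal power series, as close to full column rank as possible. In section~\ref{sec:global} these solutions are turned into a constant one. Applications and examples follow in section~\ref{sec:appl}.

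Two ideas come from the arithmetic theory of quadratic forms. Viewing a pair of forms as one form over a rational function field is the idea of the Amer--Brumer theorem \cite{Br}, and the modifications in Lemma~\ref{lem:balance} are Kneser's neighbor steps \cite{Kn}.

\paragraph{Notation}
The field $\K$ is $\R$ or $\C$, and $F=\K(t)$. We write $x_+=\max(x,0)$ and $\sig=\irm_+-\irm_-$. The symbols $\perp$ and $\cong$ denote orthogonal sum and congruence, and $\Hy$ is a hyperbolic plane of the type under discussion. A form is \emph{anisotropic} if $\ip xx\ne0$ for all $x\neq0$. Forms are linear in the second argument. Witt's decomposition, extension and cancellation theorems are used freely \cite{Sch}.

\section{The solvability criterion}\label{sec:criterion}

Let $\cA(t)=A_0+tA_1$ and $\cB(t)=B_0+tB_1$ be pencils over $\K$ of orders $n\ge k$. We assume that both belong to the same one of the following classes. Each class comes with an involution $f\mapsto f^*$ of $F$.
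\begin{itemize}
\item[(P1)] Both coefficients are symmetric, and $f^*=f$.
\item[(P2)] The constant coefficient is symmetric, the other is skew-symmetric, and $f^*(t)=f(-t)$.
\item[(P3)] $\K=\C$, both coefficients are Hermitian, and $*$ conjugates the coefficients of $f$.
\end{itemize}
On matrices, $*$ also transposes, so that $\cA^*=\cA$ and $\cB^*=\cB$. We study the equation
\begin{equation}\label{eq:main}
X^*\cA(t)X=\cB(t),\qquad X\in\K^{n\times k},
\end{equation}
under the assumption that $\cB$ is \emph{regular}, that is, $\det\cB(t)\not\equiv0$.

The constraint \eqref{eq:constraint} is the case (P2) with $\cA(1)=A$ and $\cB(1)=B$. Its version with the conjugate transpose is (P3) with $\cA(\irm)=A$ and $\cB(\irm)=B$. In both cases $\cB$ is regular if $B$ is nonsingular. If $\cB\cong\cB'\perp0$, then $\cB$ may be replaced by $\cB'$ without affecting solvability; this covers all symmetric and all skew-symmetric $B$. The system \eqref{eq:ritz} is the case (P1) with $\cA=M-tA$ and $\cB=\widehat M-tJ$.

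Let $\rho=n-\rank_F\cA$ and $s=n-\rho-k$. Let $\epsilon_1\le\dots\le\epsilon_\rho$ be the minimal indices of $\cA$, that is, the column degrees of a minimal polynomial basis of its kernel.

The points $\lambda\in\C\cup\{\infty\}$ listed in Table~\ref{tab:points} are called \emph{self-paired}. All other points are called \emph{split}, and for them we set $\sigma=1$. At a finite point, substitute $t=\lambda+\pi$ in $\cA$, except in the fifth row of the table, where $t=\lambda+\irm\pi$. This gives the \emph{local pencil} $\cA_\lambda=A_\lambda^0+\pi A_\lambda^1$. At infinity, $t=1/\pi$ and $\cA_\infty=A_1+\pi A_0$. For $i\ge0$, let $H_i(\cA)$ be the block matrix whose $(\mu,\nu)$ block, $0\le\mu,\nu\le i$, is
\[
\sigma^\mu A^0_\lambda\ \text{ if }\mu+\nu=i,\qquad
\sigma^\mu A^1_\lambda\ \text{ if }\mu+\nu=i-1,\qquad 0\ \text{ otherwise}.
\]

\begin{table}[ht]
\centering
\caption{The self-paired points.}\label{tab:points}
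\smallskip
\begin{tabular}{llrl}
\toprule
class & $\lambda$ & $\sigma$ & type of $H_i$\\
\midrule
(P1), $\K=\R$ & $\R\cup\{\infty\}$ & $1$ & real symmetric\\
(P1) & every point not in the first row & $1$ & complex symmetric\\
(P2) & $0$ & $-1$ & symmetric over $\K$ for even $i$, skew for odd $i$\\
(P2) & $\infty$ & $-1$ & skew for even $i$, symmetric over $\K$ for odd $i$\\
(P2), $\K=\R$ & $\irm\R\setminus\{0\}$ & $1$ & Hermitian\\
(P3) & $\R\cup\{\infty\}$ & $1$ & Hermitian\\
\bottomrule
\end{tabular}
\end{table}

Put $r_i=\rank H_i(\cA)-\rank H_i(\cB)$ and $r_{-1}=u_{-1}=0$. For $i\ge0$, define
\[
d_i=r_i-r_{i-1},\qquad
u_i=\begin{cases}
|\sig H_i(\cA)-\sig H_i(\cB)|&\text{for the real symmetric and Hermitian types},\\
r_i\bmod 2&\text{for the complex symmetric type},\\
0&\text{for the skew type and at split points},
\end{cases}
\]
and $a_i=\frac12(d_i-u_i-u_{i-1})$. All of these numbers depend on $\lambda$. Finally, for an integer $m\ge s$, let
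\begin{equation}\label{eq:excess}
c_\lambda(m)=\sup_I\Bigl(\,\sum_{i\in I}(a_i-m)+\sum_{i\ge0:\ \{i,i+1\}\cap I\ne\emptyset}u_i\Bigr),
\end{equation}
where $I$ runs over the finite subsets of $\{0,1,2,\dots\}$, including the empty set.

\begin{theorem}\label{thm:main}
Let $\cA$ and $\cB$ belong to the same class \textup{(P1)}, \textup{(P2)} or \textup{(P3)}, and let $\cB$ be regular. Then \eqref{eq:main} has a solution if and only if
\begin{itemize}
\item[i)] $u_i+u_{i-1}\le d_i$ for all $\lambda\in\C\cup\{\infty\}$ and all $i\ge0$;
\item[ii)] $\displaystyle\sum_{\lambda\in\C\cup\{\infty\}}c_\lambda(n-k-j)\le\epsilon_1+\dots+\epsilon_j$ for $j=0,\dots,\rho$.
\end{itemize}
\end{theorem}

We note two properties of \eqref{eq:excess}. With $h_i=a_i+u_i+u_{i-1}$, one has
\begin{equation}\label{eq:sandwich}
\sup_i\,(h_i-m)_+\le c_\lambda(m)\le\sum_i(h_i-m)_+ .
\end{equation}
Also, $H_i(\cA)$ represents multiplication by $\cA_\lambda$ modulo $\pi^{i+1}$, up to the order and signs of the rows. Hence $d_i$ is the number of Smith exponents of $\cA_\lambda$ that are at most $i$, minus the same number for $\cB_\lambda$. For $\rho=0$, condition ii) says that $h_i\le n-k$, and the theorem takes the following form.

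\begin{corollary}\label{cor:regular}
Suppose that $\cA$ is regular as well. Let $w_j(\cdot)$ be the number of Jordan blocks of size at least $j$ at $\lambda$. Then \eqref{eq:main} has a solution if and only if
\begin{equation}\label{eq:regular}
|w_{i+1}(\cA)-w_{i+1}(\cB)|+u_i+u_{i-1}\le n-k\qquad\text{for all }\lambda\text{ and all }i\ge0 .
\end{equation}
\end{corollary}

\begin{remark}
Without the terms $u_i+u_{i-1}$, \eqref{eq:regular} is the S\'a--Thompson condition. For the real symmetric and Hermitian types, the case $i=0$ is the inertia form of Cauchy interlacing: $0\le\irm_\pm(A^0_\lambda)-\irm_\pm(B^0_\lambda)\le n-k$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is a finite test. For $i\ge n$ one has $d_i=s$ and $u_i+u_{i-1}$ is constant, by Lemma~\ref{lem:jordan} below, so only $i\le n$ matters. At a point that is an eigenvalue of neither pencil, i) reads $u_0\le s$ and implies $c_\lambda=0$. It therefore suffices to test the eigenvalues, the points $0$ and $\infty$, and one point in each interval into which these divide the real or the imaginary axis.
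\end{remark}

\section{Solutions over formal power series}\label{sec:local}

Fix $\lambda$. Let $\Bbbk=\K(\lambda)$, with $\Bbbk=\K$ at infinity, and let $\cO=\Bbbk[[\pi]]$. For a finitely generated $\cO$-module $C$, let $\tau_m(C)$ be the least length of a quotient of $C$ by a submodule with $m$ generators. We use three elementary facts.
\begin{itemize}
\item $\tau_m(C)$ is the total length of all but the $m$ longest cyclic summands of $C$, where free summands have infinite length.
\item If $C$ is the cokernel of a matrix with $q\ge m$ rows, then $\tau_m(C)$ is the least order in $\pi$ of its minors of size $q-m$.
\item A subquotient of a module with $m$ generators, if killed by $\pi$, has dimension at most $m$.
\end{itemize}

\subsection{Self-paired points}

At a self-paired point the involution extends to $\cO$. It satisfies $\pi^*=\sigma\pi$, it conjugates $\Bbbk$ for the Hermitian type, and it fixes $\Bbbk$ otherwise. A \emph{lattice} is a free $\cO$-module of finite rank with a nondegenerate $\cO$-valued form such that $\ip yx=\pm\ip xy^*$. In orthogonal sums, $\pi L$ stands for $L$ with its form multiplied by $\pi$.

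Let $S$ be the lattice of rank $k$ defined by $\cB_\lambda$. Let $L$ be the lattice of rank $k+s$ defined by $\cA_\lambda$ on the quotient of $\cO^n$ by its kernel. A solution of \eqref{eq:main} induces an isometric embedding $S\subseteq L$. We determine when such an embedding exists and how small the torsion of $L/S$ can be.

Two standard facts are needed.
\begin{itemize}
\item[(F1)] A submodule whose Gram matrix is $\pi^i$ times an invertible matrix, and which pairs with the whole lattice into $\pi^i\cO$, is an orthogonal summand.
\item[(F2)] An invertible Gram matrix $G$ is congruent to its constant term $G_0$ by a matrix congruent to $I$ modulo $\pi$, namely $(G_0^{-1}G)^{-1/2}$.
\end{itemize}
Set $\pi_{2j}=(\pi\pi^*)^j$ and $\pi_{2j+1}=\pi\,\pi_{2j}$.

\begin{lemma}\label{lem:jordan}
Every lattice $L$ is congruent to $L_0\perp\pi_1L_1\perp\pi_2L_2\perp\cdots$ with nonsingular constant forms $L_j$, which are unique up to congruence over $\Bbbk$. Moreover, $d_i=\sum_{j\le i}(\dim L_j-\dim S_j)$, and $u_i$ is the dimension of the anisotropic part of the orthogonal sum of the forms $L_j\perp(-S_j)$ with $j\le i$ and $j\equiv i\pmod 2$.
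\end{lemma}

\begin{proof}
Existence follows from repeated use of (F1) and (F2). The coefficient of $\pi_i$ in $\ip xy$ is a form over $\Bbbk$ on $L/\pi^{i+1}L$. Up to a kernel and a sign depending only on $i$, it is the form $H_i$. The summand $\pi_jL_j$ with $j\le i$ contributes to it a form of rank $(i+1-j)\dim L_j$. The nondegenerate part of this contribution is hyperbolic if $i-j$ is odd, and it is $L_j$ plus a hyperbolic form if $i-j$ is even. This gives the two formulas. It also determines the dimension and the Witt class of each $L_j$ by induction on $j$.
\end{proof}

The formulas of the lemma define $d_i$, $u_i$, $a_i$ and $c(m)$ for any two lattices of the same type. Suppose that $a_0\ge0$. Comparing dimensions and Witt classes gives $L_0\cong S_0\perp\Hy^{a_0}\perp U$ with $U$ anisotropic of dimension $u_0$. Write $S=S_0\perp\pi S'$ and $L=L_0\perp\pi L'$, and define
\begin{equation}\label{eq:N}
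N=\Hy^{a_0}\perp\pi^*U\perp L' .
\end{equation}
Denote the invariants of the pair $(S',N)$ by primes. Lemma~\ref{lem:jordan} gives $u_i'=u_{i+1}$ for $i\ge0$, $d_0'=d_1-u_0$, and $d_i'=d_{i+1}$ for $i\ge1$. Therefore
\begin{equation}\label{eq:shift}
a_i'=a_{i+1},\qquad u_i'=u_{i+1}\qquad(i\ge0).
\end{equation}
For any lattice, we put $L^\circ=\{x\in L:\ip Lx\subseteq\pi\cO\}$. The form induced on $L/L^\circ$ is $L_0$.

\begin{proposition}\label{prop:necessary}
If $S\subseteq L$, then $a_i\ge0$ for all $i$ and $\tau_m(L/S)\ge c(m)$ for all $m\ge s$.
\end{proposition}

\begin{proof}
By (F1), $L=S_0\perp\widetilde L$ and $S=S_0\perp\widetilde S$ with $\widetilde S\subseteq\widetilde L$. Hence $a_0\ge0$ and $\widetilde L=\Hy^{a_0}\perp U\perp\pi L'$. The image of $\widetilde S$ in $\widetilde L/\widetilde L^\circ$ is totally isotropic. We can thus choose the decomposition and a hyperbolic basis $e_j,f_j$ so that this image lies in the span of the $e_j$. The module generated by $\widetilde L^\circ$ and the $e_j$ then contains $\widetilde S$. After dividing the form by $\pi$, this module is the lattice $N$ of \eqref{eq:N} and $\widetilde S$ is $S'$. By \eqref{eq:shift} and induction, all $a_i$ are nonnegative.

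Put $C_0=L/S=\widetilde L/\widetilde S$, $C_0'=(N+U)/\widetilde S$ and $C_1=N/\widetilde S$. Repeating the construction gives a filtration
\[
C_0\supseteq C_0'\supseteq C_1\supseteq C_1'\supseteq\cdots
\]
whose layers have dimensions $a_0,u_0,a_1,u_1,\dots$. Clearly $\pi C_0\subseteq C_1$. Multiplication by $\pi$ maps $N+U$ into $N^\circ$, whose image lies in $C_2$, so $\pi C_0'\subseteq C_2$. The same holds at every stage. With $C_{-1}'=C_0$, it follows that $C'_{i-1}/C_{i+1}$ is killed by $\pi$. This subquotient consists of the three layers of dimensions $u_{i-1},a_i,u_i$.

A submodule with $m$ generators therefore occupies at most $m$ dimensions of these three layers. Given $I$, it occupies at most $m|I|$ dimensions of all the layers counted in \eqref{eq:excess}. Its colength is thus at least $c(m)$.
\end{proof}

To attain this bound we reverse the construction, making generic choices. The next lemma provides them.

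\begin{lemma}\label{lem:position}
Let $Y$ be a finite-dimensional space over $\Bbbk$ with a possibly degenerate symmetric, skew-symmetric or Hermitian form. Call a linear map $z:\Bbbk^h\to Y$ a frame if it is injective modulo the kernel of the form. Let $z$ be a frame, and let $\psi:Y\to Y'$ be linear and onto with $\rank\psi z<\min(h,\dim Y')$. Then there is a frame $z'$ with the same Gram matrix as $z$ and $\rank\psi z'>\rank\psi z$. Moreover, one of the following holds:
\begin{itemize}
\item[a)] $z'$ can be taken arbitrarily close to $z$;
\item[b)] $z'$ agrees with $z$ on a complement of a vector $\xi\ne0$ such that $z\xi$ is orthogonal to both $\ker\psi$ and the image of $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a basis $\xi=\xi_1,\dots,\xi_h$ of $\Bbbk^h$ with $\psi z\xi=0$. Choose a functional $\theta\ne0$ on $Y$ that vanishes on $\ker\psi$ and on the image of $z$. The Gram map is a submersion at a frame. Hence the frames with the given Gram matrix form a real manifold, whose tangent vectors at $z$ are the maps $Z$ with $\ip{z\,\cdot}{Z\,\cdot}+\ip{Z\,\cdot}{z\,\cdot}=0$.

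Every $w$ with $\ip{z\xi}w=0$ equals $Z\xi$ for some tangent vector $Z$. Indeed, it suffices to solve $\ip{z\xi}{Z\xi_j}=-\ip w{z\xi_j}$ and $\ip{z\xi_i}{Z\xi_j}=0$ for $i,j\ge2$. If $\theta$ is not a multiple of $\ip{z\xi}\cdot$, we can choose such a $w$ with $\theta(w)\ne0$. The rank of $\psi z$ then increases along a curve with tangent $Z$, which gives a).

Otherwise $z\xi$ has the orthogonality properties in b). Take $w$ orthogonal to $z\xi_2,\dots,z\xi_h$ with $\ip{z\xi}w=1$, and add a multiple of $z\xi$ to make $w$ isotropic. Replacing $z\xi$ by $w$ gives a frame with the same Gram matrix. The rank increases because $\theta(w)\ne0$.
\end{proof}

\begin{proposition}\label{prop:sufficient}
If $a_i\ge0$ for all $i$, then there is an isometric embedding $S\subseteq L$ such that $\tau_m(L/S)=c(m)$ for all $m\ge s$.
\end{proposition}

\begin{proof}
Let $c^{(j)}$ be the function \eqref{eq:excess} formed from the shifted sequences $(a_{i+j},u_{i+j})_{i\ge0}$. Shifting the set $I$, and adding $0$ or $1$ to it, shows that
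\begin{equation}\label{eq:recursion}
c(m)\ge\max\bigl\{c^{(1)}(m),\ c^{(1)}(m)+a_0+u_0-m,\ c^{(2)}(m)+u_0+a_1+u_1-m\bigr\}.
\end{equation}
For an embedding, put $C=L/S$, $C^\circ=(S+L^\circ)/S$ and $P=(S+L^\circ)/L^\circ$. We construct an embedding with the following properties for all $m\ge s$:
\begin{itemize}
\item[(A)] $\tau_m(C)\le c(m)$;
\item[(B)] $\dim P=\min(k,\dim S_0+a_0)$;
\item[(C)] if $\dim P<k$, then $\tau_m(C^\circ)\le c^{(1)}(m)$.
\end{itemize}
In view of Proposition~\ref{prop:necessary}, this is enough. We use induction on $k$ plus the order of $\det S$. The case $k=0$ is trivial. For $k>0$, write $a=a_0$, $u=u_0$ and $k'=\rank S'$. By \eqref{eq:shift} and induction, there is an embedding $S'\subseteq N$ with the three properties. Denote its associated modules by $C_1$, $C_2=C_1^\circ$ and $P'$.

\emph{Step 1: coordinates on $C_1$.}
We have $\pi C_1\subseteq C_2\subseteq C_1$. The space $C_1/\pi C_1$ has a basis adapted both to the subspace $C_2/\pi C_1$ and to the flag formed by the images of the kernels of $\pi^j$. Lifting this basis gives a decomposition of $C_1$ into $g\ge s$ nonzero cyclic summands, such that $C_2$ arises by multiplying some of the generators by $\pi$. Call those generators \emph{marked}. Order the summands by nonincreasing length, with unmarked ones first among equals. The lengths are then nonincreasing in $C_2$ as well.

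For $m\le g$, let $\phi_m:N\to\Bbbk^m$ give the first $m$ coordinates modulo $\pi$. Let $b_m$ be the number of marked generators among the first $m$. Then
\begin{equation}\label{eq:marked}
\dim\phi_m(N^\circ)=m-b_m,\qquad \tau_m(C_2)=\tau_m(C_1)-(b_g-b_m)\quad(s\le m\le g).
\end{equation}

\emph{Step 2: two frames.}
By \eqref{eq:N}, there is a $u$-tuple $y$ in $N^\circ$ with Gram matrix $\pi^*U$ modulo $\pi^2$. There is also an $a$-tuple $f$ in $N$ that is independent modulo $N^\circ$ and has Gram matrix $0$ modulo $\pi$. We claim that they can be chosen so that, for all $m\le g$,
\begin{itemize}
\item[(G1)] $\rank\phi_m(y)=\min(u,m-b_m)$;
\item[(G2)] the pairing of $P'$ with $f$ modulo $\pi$ has rank $\min(a,\dim P')$;
\item[(G3)] $\rank\phi_m(f,y)=\min(m,a+\rank\phi_m(y))$.
\end{itemize}
For (G1), apply Lemma~\ref{lem:position} repeatedly to $N^\circ/\pi N^\circ$ with the form divided by $\pi^*$. Since $U$ is nonsingular, case b) cannot occur. Small perturbations do not lower ranks, so all $m$ can be handled together. For (G2), apply the lemma repeatedly to $N/\pi N$, with $\psi$ the pairing with a basis of $P'$.

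For (G3), consider the maps $\psi_m:N/\pi N\to\Bbbk^m/\operatorname{span}\phi_m(y)$. Each is a quotient of the next, and the dimensions of their targets grow in steps of $0$ or $1$. It therefore suffices to make $\psi_mf$ onto for the largest $m\le g$ whose target has dimension at most $a$. We do this by the lemma. In case a), property (G2) persists. In case b), the replaced vector is orthogonal to $\ker\psi_m$, hence to $P'$, so (G2) persists again.

\emph{Step 3: the embedding.}
Properties (G1)--(G3) depend only on $f$ and $y$ modulo $\pi N$. Using (F2), change $f$ modulo $\pi N$ and complete it to an exact hyperbolic basis $e,f$. Project $y$ onto the orthogonal complement of this basis, which changes $y$ by elements of $\pi N$. Use (F2) again to make the Gram matrix of $y$ exactly $\pi^*U$. By (F1), the vectors $e,f,y$ span an orthogonal summand of $N$. Its complement is congruent to $L'$ by Lemma~\ref{lem:jordan} and Witt cancellation.

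Let $\widetilde L$ be generated by $N$, $f/\pi$ and $y/\pi$, and multiply the form by $\pi$. Then $\widetilde L\cong\Hy^a\perp U\perp\pi L'$. Adding $S_0$ to both $\pi S'$ and $\widetilde L$ gives an embedding $S\subseteq L$. Its cokernel $C$ contains $C_1$, and $f/\pi,y/\pi$ form a basis of $C/C_1$ over $\Bbbk$.

The form $N_0\cong S_1\perp\Hy^{a_1}\perp U_1$, with $U_1$ anisotropic of dimension $u_1$, has a totally isotropic subspace of dimension $a$. Hence $a\le\dim S_1+a_1$. By (B) for $S'\subseteq N$, the rank in (G2) is therefore $\min(a,k')$. Since $\widetilde L^\circ=\{x\in N:\ip fx\equiv0\bmod\pi\}$, with the pairing taken in $N$, this rank equals $\dim P-\dim S_0$. This proves (B). If $\dim P<k$, the rank is $a$. Then $S'+\widetilde L^\circ=N$ and $C^\circ=C_1$, which proves (C).

\emph{Step 4: the cokernel.}
Let $s\le m\le g$ and $\varrho=\rank\phi_m(f,y)$. Select $\varrho$ vectors among $f,y$ with independent images, and complete them by elements of $N$ to $m$ vectors whose images form a basis of $\Bbbk^m$. By Nakayama's lemma, they generate a submodule of $C_1$ that projects onto the first $m$ summands. Its colength in $C_1$ is thus at most $\tau_m(C_1)$. Dividing the $\varrho$ selected vectors by $\pi$, we obtain
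\[
\tau_m(C)\le\tau_m(C_1)+a+u-\varrho,\qquad \varrho=\min(m,\ a+u,\ a+m-b_m).
\]

If $\dim P'=k'$, then $S'\cap N^\circ=\pi S'$. In this case $C_1$ is free, $g=s=m$, and $N^\circ/\pi N$ injects into $C_1/\pi C_1$. Thus $m-b_m\ge u$, and the third term in $\varrho$ can be omitted. If $\dim P'<k'$, then $b_g=\dim N_0-\dim P'=a_1+u_1$. Using \eqref{eq:marked}, we get
\begin{equation}\label{eq:step}
\tau_m(C)\le\max\bigl\{\tau_m(C_1),\ \tau_m(C_1)+a+u-m,\ \tau_m(C_2)+u+a_1+u_1-m\bigr\},
\end{equation}
where the last term is needed only if $\dim P'<k'$. For $m\ge g$ we have $\tau_m(C_1)=\tau_m(C_2)=0$ and $\tau_m(C)\le(\tau_g(C)-m+g)_+$, so \eqref{eq:step} holds for these $m$ too. Now (A) follows from the induction hypothesis and \eqref{eq:recursion}.
\end{proof}

\begin{remark}
For symmetric forms, the equivalence between the existence of an embedding and the inequalities $a_i\ge0$ is O'Meara's theorem on nondyadic lattices \cite{OM}; see \cite{Jo} for Hermitian lattices. What we need in addition is control of the cokernel, for all $m$ simultaneously.
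\end{remark}

\subsection{Split points}

At a split point, the involution exchanges $\lambda$ with a different point $\lambda^*$, and the form pairs the modules at these two points. Let $G$ and $G'$ be the matrices of the pairings defined by $\cA$, modulo its kernel, and by $\cB$. They have orders $q=k+s$ and $k$. A local solution at the pair $\lambda,\lambda^*$ amounts to two unrelated matrices $X,Y\in\cO^{q\times k}$ with $Y^TGX=G'$.

\begin{proposition}\label{prop:split}
Such $X$ and $Y$ exist if and only if $d_i\ge0$ for all $i$. They satisfy
\[
\tau_m(\coker X)+\tau_m(\coker Y)\ge\sum_i(d_i-2m)_+=c_\lambda(m)+c_{\lambda^*}(m)\qquad(m\ge s),
\]
and some solution gives equality for all $m\ge s$.
\end{proposition}

\begin{proof}
We first treat one factor. Let $D$ be any matrix with $q$ columns and Smith exponents $\alpha_1\le\dots\le\alpha_q\le\infty$. Write $\alpha(i)=\#\{j:\alpha_j\le i\}$, and use the same notation for other sequences. Suppose that $DX$ has finite Smith exponents $\gamma_1\le\dots\le\gamma_k$. The filtration of $\cO^q$ by the modules $\{x:Dx\equiv0\bmod\pi^i\}$ has layers of dimension $\alpha(i)$, each killed by $\pi$. On the image of $X$ it induces layers of dimension $\gamma(i)$. Hence $\gamma(i)\le\alpha(i)$ and
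\begin{equation}\label{eq:oneside}
\tau_m(\coker X)\ge\sum_i\bigl(\alpha(i)-\gamma(i)-m\bigr)_+ .
\end{equation}

Conversely, let finite exponents $\gamma$ with $\gamma(i)\le\alpha(i)$ be given, and take $D$ in Smith form. Put $X_{ij}=\xi_{ij}\pi^{(\gamma_j-\alpha_i)_+}$ with generic $\xi_{ij}\in\Bbbk$. Then $DX=Z\diag(\pi^{\gamma_j})$, where $Z$ has entries in $\cO$. The leading $k\times k$ block of $Z$ is invertible, since its determinant modulo $\pi$ contains the monomial $\prod\xi_{jj}$. So $DX$ has exponents $\gamma$. The minor of $X$ in the last $q-m$ rows and the first $q-m$ columns has order at most $\sum_{j\le q-m}(\gamma_j-\alpha_{j+m})_+$. This number equals the right-hand side of \eqref{eq:oneside}, so equality holds there.

Now let $\alpha$ and $\beta$ be the exponents of $G$ and $G'$, so that $d_i=\alpha(i)-\beta(i)$. Apply the above to $D=G$ and then to $D=(GX)^T$. This proves necessity and the lower bound. For the converse, choose $\gamma(i)=\min(k,\beta(i)+\lfloor d_i/2\rfloor)$, which is nondecreasing in $i$. The two factors then contribute at most $(\lceil d_i/2\rceil-m)_+$ and $(\lfloor d_i/2\rfloor-m)_+$, whose sum is $(d_i-2m)_+$. Multiplying $X$ and $Y$ on the right by invertible matrices makes the product equal to $G'$.
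\end{proof}

\section{From local solutions to a constant solution}\label{sec:global}

A \emph{place} $p$ is a point $\lambda$, identified with $\bar\lambda$ when $\K=\R$. Its degree is $\deg p=[\Bbbk:\K]$. We write $\cO_p$ for its power series ring and $F_p$ for the field of fractions. The involution permutes the places, and it fixes exactly the self-paired ones. Sums over points are sums over places weighted by $\deg p$.

A \emph{bundle} $\cE$ in a finite-dimensional $F$-space $E$ is a family of $\cO_p$-modules $\cE_p\subset E\otimes F_p$. Each $\cE_p$ is spanned by a basis of $E\otimes F_p$, and a single basis of $E$ serves for almost all $p$. A \emph{section} is a vector of $E$ that lies in every $\cE_p$. By the Birkhoff--Grothendieck theorem \cite{HM}, there are a basis $e_j$ of $E$ and unique \emph{indices} $\delta_1\ge\delta_2\ge\cdots$ such that the $e_j$ span $\cE_p$ for all finite $p$ and the $t^{\delta_j}e_j$ span $\cE_\infty$.

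The \emph{degree} $\sum\delta_j$ is additive in exact sequences. Enlarging a bundle raises its degree by the $\K$-dimension of the quotient. A bundle is \emph{trivial} if all its indices vanish. For a trivial bundle, partial fractions show that
\begin{equation}\label{eq:ML}
E\longrightarrow\bigoplus_p(E\otimes F_p)/\cE_p\quad\text{is onto}.
\end{equation}

Suppose that $E$ carries a nondegenerate form with $\ip yx=\ip xy^*$. A \emph{local change} replaces each $\cE_p$ by $g_p\cE_p$, where the $g_p$ are invertible, almost all are the identity, and $\ip{g_{p^*}x}{g_py}=\ip xy$. Taking determinants shows that a local change preserves the degree.

\begin{lemma}\label{lem:hasse}
Let $W$ and $V$ be two such spaces with $\dim W\le\dim V$. If $W\otimes F_p$ embeds isometrically in $V\otimes F_p$ at every self-paired place, then $W$ embeds isometrically in $V$.
\end{lemma}

\begin{proof}
This is a form of the classical Hasse principle. A nonzero anisotropic quadratic form over $\R(t)$ or $\C(t)$ stays anisotropic at some place. In dimension two, this holds because a function that is a square at every place is a square. In dimension at least three, there is no anisotropic form over $\C(t)$ by Tsen's theorem. Over $\R(t)$, such a form is definite on a real interval by Witt's theorem \cite{Wi}.

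If $*$ is nontrivial, we apply this statement to the quadratic form $\ip xx$ over the fixed field of $*$, which is $\K(t^2)$ or $\R(t)$. That form is isotropic at split places. In all cases, then, the anisotropic part of $V\perp(-W)$ stays anisotropic at some self-paired place. Its dimension is therefore at most $\dim V-\dim W$. Hence $V\perp(-W)$ contains $\Hy^{\dim W}\cong W\perp(-W)$, and Witt cancellation gives the embedding.
\end{proof}

The next lemma is the step that removes the dependence on $t$.

\begin{lemma}\label{lem:balance}
Every bundle $\cE$ of degree zero in a space with a nondegenerate form can be made trivial by a local change.
\end{lemma}

\begin{proof}
Let $s=\dim E$. Work in the basis $e_1,\dots,e_s$ given by the Birkhoff--Grothendieck theorem, and let $G(t)$ be the Gram matrix. Let $\Gamma$ be the space of sections that vanish at infinity. It consists of the polynomial vectors $x$ with $x_j=O(t^{\delta_j-1})$, so $\dim\Gamma=\sum(\delta_j)_+$. If $\cE$ is not trivial, then $\delta_1>0>\delta_s$ and $e_1\in\Gamma$. It suffices to find a local change that lowers $\dim\Gamma$. We use only finite places where $G$ is regular and invertible, and we write $\Gamma'$ for the new space.

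\emph{Case 1: the involution is nontrivial.}
Choose a split point $\lambda\in\K$ and a vector $v\in\K^s$ with $v_s\ne0$ and $\ip v{e_1}(\lambda^*)\ne0$. Replace $\cE_\lambda$ by $\cE_\lambda+\cO_\lambda v/(t-\lambda)$. Replace $\cE_{\lambda^*}$ by the dual of this module, which is defined by $\ip vx(\lambda^*)=0$. This is a local change. An element of $\Gamma'$ has the form $x^0+cv/(t-\lambda)$ with $x^0$ polynomial. Its last coordinate is $O(t^{-2})$, which forces $c=0$. Thus $\Gamma'\subseteq\Gamma$ and $e_1\notin\Gamma'$.

For the trivial involution, let $v\in\cO_p^s$ be isotropic and nonzero modulo $\pi$. Complete it to a hyperbolic pair $v,w$ in $\cO_p^s$. The isometry $v\mapsto v/\pi$, $w\mapsto\pi w$, extended by the identity on the orthogonal complement, replaces $\cE_p$ by
\begin{equation}\label{eq:neighbor}
\{x\in\cO_p^s+\cO_pv/\pi:\ \ip vx\in\pi\cO_p\}.
\end{equation}
Put $z=G^{-1}e_s$. Then $\ip zx=x_s$ for every $x$, and in particular $\ip z{e_1}=0$.

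\emph{Case 2: $G(\lambda)$ is isotropic over $\K$ for some $\lambda\in\K$.}
There is an isotropic vector for $G(\lambda)$ that is orthogonal to neither $e_1$ nor $z(\lambda)$. For $s\ge3$, this holds because the isotropic vectors are Zariski dense in an irreducible quadric. For $s=2$, the orthogonal vectors $e_1$ and $z(\lambda)$ are either both nonisotropic or on the same isotropic line, so one of the two isotropic lines serves. Lift the vector to an isotropic $v$ by (F2) and use \eqref{eq:neighbor}. As in Case 1, $\Gamma'\subseteq\Gamma$ and $e_1\notin\Gamma'$.

\emph{Case 3: $\K=\R$ and $G(\lambda_0)$ is definite at a real point $\lambda_0$.}
The vector
\[
v=e_1+\irm\,\bigl(\ip{e_1}{e_1}/\ip zz\bigr)^{1/2}z
\]
is holomorphic near $\lambda_0$ and isotropic. The number $v_s(\lambda_0)$ is nonzero and purely imaginary. Use \eqref{eq:neighbor} at $\lambda=\lambda_0+\irm\eta$ with small $\eta>0$. An element of $\Gamma'$ has the form
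\[
x=x^0+\frac{c\,v(\lambda)}{t-\lambda}+\frac{\overline{c\,v(\lambda)}}{t-\bar\lambda},\qquad x^0\in\Gamma,\quad \operatorname{Re}\bigl(c\,v_s(\lambda)\bigr)=0 .
\]
The last condition says that $c$ is a real multiple of $c_\eta=v_s(\lambda_0)/v_s(\lambda)$, which tends to $1$ as $\eta\to0$. The admissible pairs $(x^0,c)$ thus form a real space of dimension $\dim\Gamma+1$. On this space, membership in $\Gamma'$ requires the complex number $\chi(x^0,c)=\ip vx(\lambda)$ to vanish. As $\eta\to0$,
\[
\chi(e_1,0)\to G_{11}(\lambda_0),\qquad
\eta\,\chi(0,c_\eta)\to\frac{v(\lambda_0)^TG(\lambda_0)\overline{v(\lambda_0)}}{2\irm}=-\irm\,G_{11}(\lambda_0).
\]
For small $\eta$, the map $\chi$ therefore has real rank two, and $\dim\Gamma'\le\dim\Gamma-1$.
\end{proof}

The following statement is the classification of structured pencils in the form we need.

\begin{lemma}\label{lem:classify}
Let $\cA$ and $\cA'$ have the same order, class and minimal indices. If their local pencils are congruent modulo their kernels at every place or pair of split places, then $\cA$ and $\cA'$ are congruent by a constant matrix.
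\end{lemma}

\begin{proof}
Each pencil is congruent to the orthogonal sum of a regular pencil and a singular one. The singular summand is determined by the minimal indices and has the same rank at every point \cite{Th91,LR}. By Lemma~\ref{lem:jordan} and Witt cancellation, or by the Smith form at split places, we can cancel it. So assume that both pencils are regular.

The natural map from $\K^n$ to $\bigoplus_p\coker\cA_p$ is injective. Indeed, if $x$ is in its kernel, then $\cA^{-1}x$ has no poles and vanishes at infinity. Both spaces have dimension $n$, so the map is bijective. The same holds for $\cA'$.

Write the local congruences as $R_{p^*}^*(\cA'_p)^{-1}R_p=\cA_p^{-1}$ with $R_p$ invertible over $\cO_p$. Each $R_p$ induces an isomorphism $\coker\cA_p\to\coker\cA_p'$. Together they define an invertible constant matrix $\Phi$ with $\Phi=R_p+\cA_p'Z_p$ for some matrices $Z_p$ over $\cO_p$. It follows that $\Phi^*(\cA_p')^{-1}\Phi-\cA_p^{-1}$ has entries in $\cO_p$ for every $p$. So $\Phi^*(\cA')^{-1}\Phi-\cA^{-1}$ has no poles and vanishes at infinity. It is therefore zero.
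\end{proof}

We also need Rosenbrock's theorem \cite[Chap.~5]{Ro}. Let $\psi_1\mid\dots\mid\psi_\rho$ be monic polynomials, and let $0\le\epsilon_1\le\dots\le\epsilon_\rho$ be integers. The theorem states that a column reduced $\rho\times\rho$ polynomial matrix with invariant factors $\psi_j$ and column degrees $\epsilon_j$ exists if and only if
\begin{equation}\label{eq:rosenbrock}
\sum_{i\le j}\deg\psi_i\le\sum_{i\le j}\epsilon_i\quad(1\le j\le\rho),\qquad\text{with equality for }j=\rho .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W=F^k$ carry the form $\cB$, with the standard trivial bundle $\cS$. Let $V=F^n/\ker\cA$ carry the form $\cA$, and let $\cL$ be the image of the standard bundle. The kernel bundle has indices $-\epsilon_j$, so $\deg\cL=\sum\epsilon_j$. The modules $\cS_p$ and $\cL_p$ are those of section~\ref{sec:local}, with the forms divided by $t$ at infinity.

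\emph{Necessity.}
A solution $X$ has full column rank and induces embeddings $\cS_p\subseteq\cL_p$. Propositions~\ref{prop:necessary} and \ref{prop:split} give i), and they give
\[
\sum_\lambda c_\lambda(m)\le\sum_p\deg p\cdot\tau_m(\cL_p/\cS_p).
\]
Let $R(t)$ be a minimal basis of $\ker\cA$. Let $Y$ be a constant $(n-k)\times n$ matrix whose kernel is the range of $X$. Then $\cL_p/\cS_p$ is the cokernel of $YR$ at finite places and of $YR\diag(t^{-\epsilon_j})$ at infinity. The matrix $YR$ has full column rank because $\cB$ is regular. Take a nonzero $j\times j$ minor in its first $j$ columns. Its orders at all points, with the scaling at infinity, add up to $\epsilon_1+\dots+\epsilon_j$. They bound $\tau_{n-k-j}(\cL_p/\cS_p)$ from above. This proves ii).

\emph{Sufficiency, step 1: gluing.}
Condition i) implies $s\ge0$. Propositions~\ref{prop:sufficient} and \ref{prop:split} give optimal local embeddings of $\cS_p$ in $\cL_p$. By Lemma~\ref{lem:hasse}, we may assume that $W\subseteq V$, so that $V=W\perp W^\perp$.

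At almost all places, $\cS_p$ is already contained in $\cL_p$ and its Gram matrix is invertible. There the inclusion has a free cokernel and is optimal. At each remaining place, Witt's extension theorem gives a local isometry of $V$ that carries the optimal embedding to the inclusion; at split places this is plain linear algebra. We obtain a local change $\cN$ of $\cL$ such that $\cS\subseteq\cN$ and
\begin{equation}\label{eq:torsion}
\cN_p/\cS_p\cong\cO_p^s\oplus Q_p,\qquad
\sum_p\deg p\cdot\tau_{\rho-j}(Q_p)\le\epsilon_1+\dots+\epsilon_j\quad(0\le j\le\rho).
\end{equation}
Here the $Q_p$ are torsion modules, almost all zero, and the inequalities are ii).

\emph{Step 2: a trivial subbundle.}
Let $\cN_p'\subseteq\cN_p$ be the preimage of the free summand in \eqref{eq:torsion}. The case $j=\rho$ gives $\deg\cN'\ge0$. If $s=0$ or $\rho=0$, this degree is zero. Otherwise, choose $\deg\cN'$ new places of degree one. At each of them, replace $\cN'_p$ by a submodule of colength one that contains $\cS_p$. Now $\deg\cN'=0$, and all the modules $\cN_p'/\cS_p$ are free. With $Q_p=\cN_p/\cN_p'$, the inequalities in \eqref{eq:torsion} still hold, with equality for $j=\rho$.

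The orthogonal projection of $\cN'$ to $W^\perp$ is isomorphic to $\cN'/\cS$, so it has degree zero. By Lemma~\ref{lem:balance}, a local change in $W^\perp$ makes it trivial. Extend this change by the identity on $W$, and apply it to both $\cN'$ and $\cN$. By \eqref{eq:ML} for $\cS$, a basis of sections of the projection lifts to sections of $\cN'$. Hence $\cN'$ is trivial. It has a basis of $k+s$ sections that begins with the standard basis of $W$.

\emph{Step 3: the minimal indices.}
Choose a coordinate $\zeta=1/(t-t_0)$, $t_0\in\K$, with $Q_{t_0}=0$. Then $Q=\bigoplus Q_p$ is a $\K[\zeta]$-module. By \eqref{eq:torsion}, it has at most $\rho$ nontrivial invariant factors, and they satisfy \eqref{eq:rosenbrock}. So $Q$ is the cokernel of a column reduced matrix with column degrees $\epsilon_j$. In other words, there are $\rho$ elements of $Q$ that generate every $Q_p$ and whose bundle of relations has indices $-\epsilon_j$. By \eqref{eq:ML} for $\cN'$, these elements lift to sections of $\cN$.

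We now have $k+s+\rho=n$ sections that generate every $\cN_p$. Let $\cA'$ be their Gram matrix. Its entries have no finite poles and at most a simple pole at infinity. So $\cA'$ is a pencil of the same class as $\cA$, and its leading $k\times k$ block is $\cB$. Projection to the last $\rho$ coordinates identifies its kernel bundle with the bundle of relations above. Its minimal indices are therefore the $\epsilon_j$. Modulo kernels, its local pencils are the forms on the modules $\cN_p$, which are congruent to those on $\cL_p$. By Lemma~\ref{lem:classify}, $\cA'=T^*\cA T$ for a constant matrix $T$. The first $k$ columns of $T$ solve \eqref{eq:main}.
\end{proof}

\section{Applications and examples}\label{sec:appl}

\subsection{Compressions on the indefinite Stiefel manifold}

When $A$ and $J$ are symmetric and nonsingular, both pencils in \eqref{eq:ritz} are regular. The set $\{X^TMX:X\in\iSt_{A,J}\}$ is therefore described by \eqref{eq:regular}, for every symmetric $M$. The same inequalities in class (P2) describe the corresponding set on the symplectic Stiefel manifold. In the absence of Jordan blocks, the description simplifies.

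\begin{corollary}\label{cor:ritz}
Let $A,M,J,\widehat M$ be real symmetric, with $A$ and $J$ nonsingular, and let $A^{-1}M$ and $J^{-1}\widehat M$ be diagonalizable over $\C$. Then \eqref{eq:ritz} has a real solution if and only if
\[
0\le\irm_\pm(M-\lambda A)-\irm_\pm(\widehat M-\lambda J)\le n-k\qquad\text{for all }\lambda\in\R,
\]
and the multiplicities of each nonreal number as an eigenvalue of the two pencils differ by at most $n-k$.
\end{corollary}

\begin{proof}
The stated conditions are the case $i=0$ of \eqref{eq:regular}. The condition at infinity follows from that at large real $\lambda$, and for the complex symmetric type we use $u_0\equiv d_0\pmod 2$. For $i\ge1$, \eqref{eq:regular} reads $u_0+u_1\le n-k$, because only the components of levels $0$ and $1$ occur.

At a real point, $u_0+u_1$ is the larger of the two values of $|\sig\cA-\sig\cB|$ just to the left and just to the right. It is therefore at most $n-k$. At a nonreal point, $u_0+u_1$ is at most $2$ and has the parity of $n-k$. It vanishes when $n=k$, since then $d_0=0$.
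\end{proof}

For positive definite $M$ and $\widehat M$, the corollary says that the interlacing inequalities behind the trace principle of \cite{KV} are the only restrictions on the Ritz values. With Jordan blocks, further restrictions appear.

\begin{example}\label{ex:mixed}
Let
\[
A=\begin{bmatrix}1&0&0\\0&0&1\\0&1&0\end{bmatrix},\quad M=\diag(0,1,-1),\quad
J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \widehat M=\diag(1,0).
\]
The large pencil has the simple eigenvalues $0,\pm\irm$. The small pencil has one Jordan block of size two at $0$. All inertia inequalities and all S\'a--Thompson inequalities hold. At $\lambda=0$, however, $u_0=u_1=1$ and $|w_2(\cA)-w_2(\cB)|=1$. So \eqref{eq:regular} fails for $i=1$.

This can be checked directly. The second column of $X$ is isotropic for both $A$ and $M$, so it is a nonzero multiple of $(\pm\sqrt2,1,-1)^T$. The first column $x$ is $M$-orthogonal to it, so $x_2=-x_3$. This gives $x^TMx=0$ instead of $1$.
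\end{example}

\subsection{A nonsymmetric constraint matrix}

We now extend \eqref{eq:inertia} to an arbitrary square matrix $A$. Let $A_0$ and $A_1$ be its symmetric and skew-symmetric parts, and let $A_{00}$ be the restriction of the form $A_0$ to $\ker A_1$. Put $\nu=\frac12\rank A_1$ and $z=\dim(\ker A\cap\ker A^T)$.

\begin{corollary}\label{cor:nonsym}
Let $J$ be symmetric and nonsingular of order $k$. Over $\R$, the equation $X^TAX=J$ is solvable if and only if
\[
\irm_\pm(J)\le\irm_\pm(A_0+\irm\omega A_1)\ \text{ for all }\omega\in\R,\qquad
\irm_\pm(J)\le\nu+\irm_\pm(A_{00}),\qquad k\le n-z-\nu .
\]
Over $\C$, it is solvable if and only if $k\le\min\{\rank A_0,\ 2\nu+\rank A_{00},\ n-z-\nu\}$.
\end{corollary}

\begin{proof}
The local pencil of $\cB=J$ has a single component, of level $i_0=0$ at finite points and of level $i_0=1$ at infinity. For $i>i_0$, Lemma~\ref{lem:jordan} gives $2(a_i-a_{i-1})=\dim L_i-u_i+u_{i-2}\ge0$, with $u_{-1}=0$. At split points the $d_i$ are nondecreasing. So i) has to be checked only for $i\le i_0$.

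At the finite self-paired points, this gives the first condition. At infinity, $L_0$ and $L_1$ are the nondegenerate parts of $A_1$ and $A_{00}$. Thus $a_0=\nu$, $u_0=0$, and $a_1\ge0$ is the second condition.

If i) holds, then $h_i\le d_i\le s$ for $i\ge i_0$. By \eqref{eq:sandwich}, $c_\lambda=0$ at finite points and $c_\infty(m)=(\nu-m)_+$. Exactly $z$ minimal indices are zero. So ii) is strongest at $j=z$, where it is the third condition.

It remains to see that the third condition implies i) at a split point $\lambda$. Let $g$ be the number of Jordan blocks at $\lambda$, which is also their number at $-\lambda$. The Kronecker form gives $2\nu\ge2g+2(\rho-z)$. Hence $\rank\cA(\lambda)=n-\rho-g\ge n-z-\nu\ge k$, that is, $d_0\ge0$.
\end{proof}

\begin{remark}
Over $\C$, the first and last bounds should be compared with those of \cite{BCD1,BCD2}. The middle one is independent of them. For $A_0=\left[\begin{smallmatrix}0&I_2\\I_2&0\end{smallmatrix}\right]$ and $A_1=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\perp0_2$, the three bounds are $4$, $2$ and $3$.
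\end{remark}

\begin{example}
For singular $\cA$, local data alone do not decide solvability. In class (P1), let $\cB$ be the orthogonal sum of two copies of $\left[\begin{smallmatrix}1&t\\t&0\end{smallmatrix}\right]$ and two copies of its negative. Let $\cA$ have order $10$, no regular part, and minimal indices $(2,2)$ or $(1,3)$. For both choices, every local pencil is $\Hy^4$ modulo its kernel, and i) holds. The only nonzero function \eqref{eq:excess} is $c_0(m)=2(2-m)_+$. Condition ii) thus reads $\epsilon_1\ge2$ and $\epsilon_1+\epsilon_2\ge4$. The equation is solvable for the first choice and not for the second.
\end{example}

\section{Conclusion}

We have characterized the solvability of $X^TAX=B$ for arbitrary $A$ and nonsingular $B$. More generally, we have characterized the regular compressions of an arbitrary symmetric, symmetric/skew-symmetric or Hermitian pencil. On the indefinite and symplectic Stiefel manifolds, this describes the exact range of $X\mapsto X^TMX$, with no definiteness assumption on $M$.

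Two questions remain. The theorem does not cover target pencils with a positive minimal index. Also, the criterion is stated in terms of exact ranks and signatures, and the proof does not provide a numerically stable way to compute a feasible point.

\end{document}
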